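# Win Statistics That Respect Joint Survival: A Characterization of the Comparison Rules and the Exact Cost of Equivalence Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Win statistics summarize a trial with $L\ge2$ time-to-event endpoints, truncated at a horizon $\tau$, through a rule that scores each pair of patients as a win, a tie or a loss. We call a rule coherent if lowering the joint survival function of the treatment group can never raise the win ratio. We determine all coherent rules. They are exactly the comparisons of time-to-first-event scores, computed after each endpoint has been put on its own monotone time scale. The usual treatment of equivalence margins, which passes a near-tie to the next endpoint, is not coherent. For margins in $(0,\tau/2)$, the supremum of its win ratio is exactly $2L-1$ over treatments that improve no joint survival probability, and exactly $2^L-1$ over treatments that improve no marginal survival curve. With zero margins and continuous event times, these constants are $1$ and $L$. Finally, exactly one coherent rule respects a given priority order and given margins, in a sense made precise by two simple conditions. Its win probabilities have inverse-probability-of-censoring weighted (IPCW) estimators with one nonnegative term per endpoint.

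## 1 Introduction

The benefit of a treatment often has to be judged from several event times of unequal importance, such as the times to death and to disease progression. Pairwise comparison methods do this by asking whether a random treated patient does better than a random control (Finkelstein and Schoenfeld 1999; Buyse 2010; Pocock et al. 2012). If $\pi_t$ and $\pi_c$ are the probabilities that the treated patient and the control win, the usual summaries are:

- Win ratio: $WR=\pi_t/\pi_c$
- Net benefit: $NB=\pi_t-\pi_c$
- Win odds: $WO=(1+NB)/(1-NB)$

Each summary depends on the rule that names the winner. Cui, Huang, Dong, Uozumi and Tian (2025) compare truncated event times in order of priority, and move to the next endpoint whenever the difference is within an equivalence margin. We call this the *sequential rule*. They obtain an estimand free of the censoring distribution, estimate it by IPCW, and observe that moderate margins change the results little. They also note that more elaborate rules can be designed, and that no single inference procedure covers them all. Three questions about the choice of rule remain.

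First, which rules give a win ratio that moves in the same direction as survival? Luo et al. (2015) described alternatives detected by the zero-margin win ratio in terms of hazards. Mao (2019) showed that an ordering of the joint survival functions is enough, and Oakes (2016) treated the case in which one is a power of the other. These are sufficient conditions for one rule. We know of no converse, and of no corresponding result with margins.

Second, how large can the win ratio be without any gain in survival? Dependence between endpoints is known to affect win statistics (Verbeeck et al. 2019; Fuyama et al. 2023; Zhang et al. 2026). Thresholds are known to change the weight of lower endpoints, and even the sign of the result (McCoy et al. 2026; Li, Fan and Yang 2026). To our knowledge, the worst case has not been determined.

Lastly, can priorities and margins be used together without losing the guarantee that holds at zero margin?

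We answer all three questions. Section 2 characterizes the coherent rules (Theorem 1), shows that the sequential rule fails at every control distribution with a positive continuous density (Theorem 2), and identifies its unique coherent replacement (Theorem 3). Section 3 gives the exact worst cases (Theorem 4). Sections 4 and 5 contain consequences for inference and an example, and Section 6 is a discussion. Proofs are in the Supplementary Material.

## 2 Coherent Comparison Rules for Win Probabilities

A patient's *profile* is the vector $x=(T_1\wedge\tau,\dots,T_L\wedge\tau)$, where $L\ge2$. Inequalities, minima ($\wedge$) and maxima ($\vee$) of vectors are taken coordinatewise. Profiles lie in a Borel set $\mathcal X\subset[0,\tau]^L$ that is closed under $\wedge$ and $\vee$. Unless stated otherwise, $\mathcal X$ is the whole cube. Another important choice is the *nested domain* $\{x_1\ge\dots\ge x_L\}$, which describes overall survival (OS) and progression-free survival (PFS).

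A *rule* is a Borel relation $\succ$ on $\mathcal X$, read "beats", such that $x\succ y$ and $y\succ x$ never both hold. We do not assume transitivity, monotonicity or a hierarchy. Define
$$W_y=\{x:x\succ y\},\qquad U_y=\{x:y\not\succ x\}.$$
For independent profiles $X\sim P$ (treatment) and $Y\sim Q$ (control),
$$\pi_t(P,Q)=\int P(W_y)\,dQ(y),\qquad \pi_c(P,Q)=\int\{1-P(U_y)\}\,dQ(y).\tag{1}$$

Let $S_P(s)=P\{x:x\ge s\}$ be the joint survival function. Write $P\preceq P'$ if $S_P\le S_{P'}$ everywhere. This is the upper orthant order used by Mao (2019). It implies that the survival curve of every endpoint, and of every time-to-first-event composite, is no higher under $P$ than under $P'$.

An *orthant* is a set $\{x\in\mathcal X:x_l\in I_l\text{ for all }l\}$, where each $I_l$ has the form $[a,\tau]$ or $(a,\tau]$. It may be empty. By monotone limits, $P\preceq P'$ implies $P(O)\le P'(O)$ for every orthant $O$.

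**Definition.** A rule is *coherent* if $WR(P,Q)\le WR(P',Q)$ for every $Q$ whenever $P\preceq P'$ and neither ratio is $0/0$. It is *sign-coherent* if $\pi_t(P,Q)\le\pi_c(P,Q)$ whenever $P\preceq Q$.

### 2.1 Characterizing the coherent rules

**Theorem 1.** *(i) On any domain $\mathcal X$ as above, the following are equivalent.*

*(a) The rule is coherent.*

*(b) For every $Q$, $\pi_t(P,Q)$ is nondecreasing and $\pi_c(P,Q)$ is nonincreasing in $P$ for the order $\preceq$.*

*(c) For every $y$, both $W_y$ and $U_y$ are orthants.*

*(d) There are nondecreasing maps $\varphi_1,\dots,\varphi_L,\psi_1,\dots,\psi_L$ from $[0,\tau]$ to a common totally ordered set such that*
$$x\succ y\iff \min_l\varphi_l(x_l)>\min_l\psi_l(y_l).\tag{2}$$

*(ii) Let $\mathcal X=[0,\tau]^L$ and $\lambda=(\tfrac12\mathrm{Unif}[0,\tau)+\tfrac12\delta_\tau)^{\otimes L}$. A rule is coherent within the class of distributions having bounded $\lambda$-densities if and only if (2) holds for $\lambda\otimes\lambda$-almost every pair, with real-valued nondecreasing $\varphi_l,\psi_l$.*

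Write $u(x)$ and $v(y)$ for the two minima in (2). Each is a time to first event after the endpoints have been placed on new clocks. No profile beats itself, so $u\le v$, and the gap between $u$ and $v$ acts as a margin. In particular, every coherent rule is transitive. By (b), every coherent rule is also sign-coherent, and its net benefit and win odds are monotone. Part (ii) shows that the characterization is not an artifact of exactly tied event times.

The ordinary time-to-first-event comparison has $\varphi_l(s)=\psi_l(s)=s$. Prioritization corresponds to running the clocks one after another. Set $\varphi_l(s)=(l-1)\tau+s$ for $s<\tau$, and $\varphi_l(\tau)=L\tau$. The minimum is then
$$R(x)=\begin{cases}(l-1)\tau+x_l,&\text{if $l$ is the first index with }x_l<\tau,\\ L\tau,&\text{if there is no such index.}\end{cases}$$
This is an ordering score of the kind used by Follmann et al. (2020). We call $R(x)>R(y)$ the *zero-margin rule*. It agrees almost surely with the sequential rule at zero margins when the marginals are continuous on $[0,\tau)$. Its coherence is, in substance, Mao's result. The new content of Theorem 1 is that nothing outside (2) is coherent. For example, the theorem excludes Pareto dominance, a majority vote of endpoints, and comparison of weighted sums of two or more event times.

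One might ask for monotonicity in the marginal curves alone. No rule that combines endpoints has this property.

**Corollary 1.** *On the cube, suppose that $WR(P,Q)\le WR(P',Q)$ whenever each marginal survival function of $P$ is at most that of $P'$ and neither ratio is $0/0$. Then the rule depends on at most one endpoint.*

**Remark 1** The proof uses familiar ingredients. Test functions for orthant orders were studied by Rüschendorf (1980), and the exchange of $(x,x')$ with $(x\wedge x',x\vee x')$ by Tchen (1980). Relations of the form $u(x)>v(y)$ are the interval orders and biorders of Fishburn (1970) and Doignon, Ducamp and Falmagne (1984). Representations of a single index as a minimum occur in Hougaard and Keiding (1998) and Chambers and Miller (2014). Here these structures are derived from one requirement on the win ratio.

### 2.2 Defining wins with positive equivalence margins

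Fix margins $0\le\zeta_l<\tau$. Under the sequential rule, $x$ beats $y$ if for some $l$
$$x_l>y_l+\zeta_l\quad\text{and}\quad|x_k-y_k|\le\zeta_k\ \text{ for all }k<l.\tag{3}$$

**Theorem 2.** *Let $\zeta_1>0$. Let $Q$ be any control distribution whose restriction to $\Omega=\{0<x_L<\dots<x_1<\tau\}$ has a positive continuous Lebesgue density. Then there is a distribution $P\preceq Q$ with the same marginals as $Q$ for which the sequential rule gives $\pi_t>\pi_c$. It equals $Q$ outside $\Omega$ and has a density on $\Omega$.*

To find a replacement, we write down what priorities and margins are meant to achieve.

- **Priority.** If $x_k=y_k=\tau$ for all $k<l$ and $x_l>y_l+\zeta_l$, then $x\succ y$.
- **Margin.** If $x_l\le y_l+\zeta_l$ for all $l$, then $x\not\succ y$.

The first condition says that a meaningful difference decides the comparison when neither patient has had a more important event. The second says that every win requires some meaningful difference. The sequential rule satisfies both.

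**Theorem 3.** *On the cube or the nested domain, exactly one sign-coherent rule satisfies Priority and Margin. Under it, $x$ beats $y$ if for some $l$*
$$x_l>y_l+\zeta_l\quad\text{and}\quad x_k=\tau\ \text{ for all }k<l.\tag{4}$$
*Equivalently, $R(x)>R\{(y+\zeta)\wedge\tau\}$. This rule is coherent.*

We call (4) the *handicap rule*. A patient wins if they would still win the zero-margin comparison after the margins were added to the opponent's event times. Every win under (4) is a win under (3). The main difference is that two deaths within the margin now end the comparison as a tie.

**Remark 2** Stopping at pairs that are neutral on a higher endpoint is an existing option in the BuyseTest software (Ozenne and Péron). Theorem 3 shows that a version of this convention is forced, and it determines how pairs near the horizon must be handled.

## 3 Sharp Bounds on the Win Ratio in the Absence of Benefit

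Say that the treatment *improves no endpoint* if each marginal survival function of $P$ is at most that of $Q$.

**Theorem 4.** *(a) For the sequential rule with any margins, $P\preceq Q$ implies $\pi_t\le(2L-1)\pi_c$.*

*(b) For the sequential rule with any margins, if the treatment improves no endpoint then $\pi_t\le(2^L-1)\pi_c$.*

*If $0<\zeta_l<\tau/2$ for all $l$, neither constant can be reduced, even among distributions on the cube with bounded densities and identical marginals in the two groups.*

*(c) For the zero-margin rule, with marginals continuous on $[0,\tau)$, if the treatment improves no endpoint then $\pi_t\le L\pi_c$. Under the same conditions, no smaller constant holds for any rule on the cube in which, for some $t_0>0$, the event-free profile beats every profile with exactly one event, occurring before $t_0$.*

Thus the zero-margin rule has the smallest possible worst case among rules that respond to every endpoint. Passing near-ties down the hierarchy raises this worst case from linear to exponential in $L$.

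**Table 1.** Supremum of the win ratio over distributions on the cube.

| Rule | No joint survival probability improved | No endpoint improved |
|---|---|---|
| Zero margins, continuous times | $1$ | $L$ |
| Sequential, $0<\zeta_l<\tau/2$ | $2L-1$ | $2^L-1$ |
| Handicap, $0<\zeta_l<\tau/2$ | $1$ | $\infty$ |

**Remark 3** The last entry shows that the guarantee of the handicap rule concerns joint survival and does not extend to the marginals. Let $t=\tau-\zeta_1/2$, and fix any endpoints after the second at $0$. Take $P$ uniform on $\{(\tau,\tau/2),(t,0)\}$ and $Q$ uniform on $\{(\tau,0),(t,\tau/2)\}$. The marginals agree, but $\pi_t=1/4$ and $\pi_c=0$. This treatment does improve joint survival.

## 4 Inference Procedure based on Coherent Win Statistics

The characterization reduces inference for all coherent rules to inference for two joint survival functions. Let $\|\cdot\|$ be the supremum norm.

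**Corollary 2.** *For every coherent rule and all distributions $P,Q,\widehat P,\widehat Q$,*
$$|\pi_t(\widehat P,\widehat Q)-\pi_t(P,Q)|\le\|S_{\widehat P}-S_P\|+\|S_{\widehat Q}-S_Q\|,$$
*and the same bound holds for $\pi_c$. Moreover, $NB(P,Q)\le2\sup_s\{S_P(s)-S_Q(s)\}$.*

The last inequality gives a positive net benefit an absolute meaning: the largest gain in a joint event-free probability is at least half of it. The first turns uniform confidence bands for $S_P$ and $S_Q$ into simultaneous intervals for all coherent rules. The priorities, the margins and any shorter horizon may then be chosen after seeing the data.

Suppose, as in Cui et al. (2025), that each patient has one censoring time, independent of the profile. Assume that its survival functions $G^{(t)}$ and $G^{(c)}$ are continuous, and that in each group there is a positive probability of still being under observation at $\tau$. Let $\widehat G$ denote the Kaplan–Meier estimator. Give each completely observed profile $x$ a mass proportional to $1/\widehat G(\max_lx_l)$. Orthants form a Vapnik–Chervonenkis class and $\widehat G$ is uniformly root-$N$ consistent. Hence the error in Corollary 2 is $O_p(N_t^{-1/2}+N_c^{-1/2})$, uniformly over coherent rules, where $N_t,N_c$ are the group sizes.

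The handicap rule also has a direct pairwise estimator. Its winning pairs are partitioned by the events
$$E_l=\{X_l>Y_l+\zeta_l,\ \ X_k=\tau\text{ and }Y_k\ge\tau-\zeta_k\text{ for all }k<l\}.$$
For $l=1$, the estimator of Cui et al. is unchanged. For $l\ge2$, with observed times $Z$ and non-censoring indicators $\delta$, estimate $\Pr(E_l)$ by
$$\frac1{N_tN_c}\sum_{i,j}\frac{I(Z^{(t)}_{l,i}>Z^{(c)}_{l,j}+\zeta_l)\,\delta^{(c)}_{l,j}\prod_{k<l}I(Z^{(t)}_{k,i}=\tau,\ Z^{(c)}_{k,j}\ge\tau-\zeta_k)}{\widehat G^{(t)}(\tau)\,\widehat G^{(c)}(\max\{Z^{(c)}_{l,j},\tau-\zeta_1,\dots,\tau-\zeta_{l-1}\})}.$$
The numerator equals one exactly when $E_l$ occurs and both censoring times reach the arguments in the denominator. With the true $G^{(t)},G^{(c)}$, the estimator is therefore unbiased. The sum has $L$ nonnegative terms, compared with $2^L-1$ signed terms for the sequential rule. Each term has the general form for which Cui et al. give a variance estimator in their Sections S2 and S3.

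## 5 Example

Consider OS and PFS with $\tau=24$ months and margins of 2 months, one of the settings used by Cui et al. for the JAVELIN Renal 101 trial. The distributions below are hypothetical. Each group has three equally likely patient types, and within a type the times are independent and uniform on the stated intervals.

| Type | OS, both groups | PFS, control | PFS, treatment |
|---|---|---|---|
| 1 | alive at 24 | (11, 12) | (1, 2) |
| 2 | (14, 15) | (6, 7) | (6, 7) |
| 3 | (14, 15) | (1, 2) | (11, 12) |

The two groups have the same OS curve and the same PFS curve, and $P\preceq Q$. Counting over the nine pairs of types gives the following exact values.

| Rule | $\pi_t$ | $\pi_c$ | $WR$ |
|---|---|---|---|
| Zero margins | 4/9 | 5/9 | 4/5 |
| Sequential | 5/9 | 3/9 | 5/3 |
| Handicap | 2/9 | 3/9 | 2/3 |

A two-month margin turns a win ratio of 0.80 into 1.67. The sequential value remains 1.67 if every event in the treatment group is moved half a month earlier.

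## 6 Discussion

For comparisons with three outcomes, requiring the win ratio to respect joint survival leaves only the choice of clocks in (2). Priorities and margins are both compatible with this requirement, and together they determine one rule.

The results concern estimands, and do not affect the validity of the estimators of Cui et al. for their target. The sequential rule is monotone in each coordinate, so it cannot favor a treatment that improves no endpoint when the two groups share a copula. Its failures require the treatment to change the dependence between endpoints. The constants in Theorem 4 are worst cases, approached by strongly clustered event times, and the excess in Theorem 2 may be small.

Coherence is a requirement that an investigator may decline. Someone who regards gains on different endpoints as substitutes could prefer the treatment in Section 5. Under the sequential rule, however, a win ratio above one does not by itself establish a gain in any marginal or joint survival probability.

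The handicap rule produces more ties than the sequential rule, and we have not compared their power. Theorem 1(i) uses only the ordering of each coordinate, so it also covers binary and ordinal endpoints. Fractional pairwise scores are outside its scope.

## References

Buyse M (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat Med* 29.

Chambers CP, Miller AD (2014). Inefficiency measurement. *Am Econ J Microecon* 6.

Cui Y, Huang B, Dong G, Uozumi R, Tian L (2025). An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. arXiv:2506.03050.

Doignon JP, Ducamp A, Falmagne JC (1984). On realizable biorders and the biorder dimension of a relation. *J Math Psychol* 28.

Finkelstein DM, Schoenfeld DA (1999). Combining mortality and longitudinal measures in clinical trials. *Stat Med* 18.

Fishburn PC (1970). Intransitive indifference with unequal indifference intervals. *J Math Psychol* 7.

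Follmann D, Fay MP, Hamasaki T, Evans S (2020). Analysis of ordered composite endpoints. *Stat Med* 39.

Fuyama K, et al. (2023). Impact of correlations between prioritized outcomes on the net benefit and its estimate by generalized pairwise comparisons. *Stat Med* 42.

Hougaard JL, Keiding H (1998). On the functional form of an efficiency index. *J Prod Anal* 9.

Li K, Fan X, Yang L (2026). Worst-case win ratios under partially specified outcome hierarchies. arXiv:2608.29857.

Luo X, Tian H, Mohanty S, Tsai WY (2015). An alternative approach to confidence interval estimation for the win ratio statistic. *Biometrics* 71.

Mao L (2019). On the alternative hypotheses for the win ratio. *Biometrics* 75.

McCoy D, Leopold J, Galbiati S, Vu M, Zhang B (2026). Priority-standardized net benefit: a stage-normalized estimand for hierarchical composite endpoints. arXiv:2607.22950.

Oakes D (2016). On the win-ratio statistic in clinical trials with multiple types of event. *Biometrika* 103.

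Ozenne B, Péron J. BuyseTest: generalized pairwise comparisons. R package.

Pocock SJ, Ariti CA, Collier TJ, Wang D (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *Eur Heart J* 33.

Rüschendorf L (1980). Inequalities for the expectation of Δ-monotone functions. *Z Wahrsch Verw Gebiete* 54.

Tchen AH (1980). Inequalities for distributions with given marginals. *Ann Probab* 8.

Verbeeck J, et al. (2019). Generalized pairwise comparison methods to analyze (non)prioritized composite endpoints. *Stat Med* 38.

Zhang B, Barnhart HX, Wu Y, Matsouaka RA (2026). The FORSS framework for sample size and power calculations with time-restricted win statistics for hierarchical endpoints. arXiv:2605.17240.

# Supplementary Material

## S1 Characterization for arbitrary distributions

Two relations follow directly from the definition of $\preceq$:
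$$\delta_x\preceq\delta_{x'}\ \text{ if }x\le x',\qquad \tfrac12(\delta_x+\delta_{x'})\preceq\tfrac12(\delta_{x\wedge x'}+\delta_{x\vee x'}).\tag{S1}$$

**Lemma S1.** *A set $A\subset\mathcal X$ is an orthant if and only if it is upward closed in $\mathcal X$ and closed under $\wedge$. In that case its intervals can be taken as $I_l(A)=\{s\in[0,\tau]:s\ge z_l\text{ for some }z\in A\}$, which increase with $A$.*

*Proof.* Orthants have both properties. Conversely, suppose that $A$ has them. Every $x\in A$ satisfies $x_l\in I_l(A)$ for all $l$. If $x\in\mathcal X$ satisfies these conditions, choose $z^{(l)}\in A$ with $z^{(l)}_l\le x_l$. Then $z^{(1)}\wedge\dots\wedge z^{(L)}$ belongs to $A$ and lies below $x$, so $x\in A$. ∎

**Proof of Theorem 1(i).**

*(a) implies (b).* Fix $P\preceq P'$ and put
$$\alpha(y)=P(W_y)-P'(W_y),\qquad\beta(y)=P(U_y)-P'(U_y).$$
By (1), it suffices to show that $\alpha\le0$ and $\beta\le0$. For any distribution $B$, the mixtures $P_\epsilon=(1-\epsilon)B+\epsilon P$ and $P'_\epsilon=(1-\epsilon)B+\epsilon P'$ satisfy $P_\epsilon\preceq P'_\epsilon$. Coherence gives
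$$\pi_t(P_\epsilon,Q)\,\pi_c(P'_\epsilon,Q)\le\pi_t(P'_\epsilon,Q)\,\pi_c(P_\epsilon,Q).$$
This form remains valid when a ratio is infinite or $0/0$. Substitute
$$\pi_t(P_\epsilon,Q)=\pi_t(P'_\epsilon,Q)+\epsilon\!\int\!\alpha\,dQ,\qquad\pi_c(P_\epsilon,Q)=\pi_c(P'_\epsilon,Q)-\epsilon\!\int\!\beta\,dQ.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ yields
$$\pi_c(B,Q)\int\alpha\,dQ+\pi_t(B,Q)\int\beta\,dQ\le0\quad\text{for all }B,Q.\tag{S2}$$

Fix $y$. If $W_y$ is empty, then $\alpha(y)=0$. Otherwise choose $z\succ y$, and take $B=\delta_y$ and $Q=(1-\eta)\delta_y+\eta\delta_z$. Then $\pi_t(B,Q)=0$ and $\pi_c(B,Q)=\eta$, so $\int\alpha\,dQ\le0$. Letting $\eta\to0$ gives $\alpha(y)\le0$. Similarly, if $U_y=\mathcal X$ then $\beta(y)=0$. Otherwise the same construction with $y\succ z$ has $\pi_t=\eta$ and $\pi_c=0$, and gives $\beta(y)\le0$.

*(b) implies (c).* Taking $Q=\delta_y$ shows that $P(W_y)$ and $P(U_y)$ are nondecreasing in $P$. By (S1), both sets are upward closed and closed under $\wedge$. Apply Lemma S1.

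*(c) implies (d).* We have $x\in W_y$ if and only if $y\notin U_x$. Since $U_x$ is an orthant, it contains $y\wedge y'$ exactly when it contains both $y$ and $y'$. Hence
$$W_{y\wedge y'}=W_y\cup W_{y'}.\tag{S3}$$
Suppose that $x\in W_y\setminus W_{y'}$ and $x'\in W_{y'}\setminus W_y$. The union in (S3) is an orthant, so it contains $x\wedge x'$. Upward closure then gives $x'\in W_y$ or $x\in W_{y'}$, a contradiction. Thus $\mathcal C=\{W_y:y\in\mathcal X\}$ is totally ordered by inclusion.

For $O\in\mathcal C$, let $O^*=\{y:W_y\subsetneq O\}$. By (S3) and nestedness, $O^*$ is upward closed and closed under $\wedge$. It is therefore an orthant, and it increases with $O$.

Let $\mathcal S$ consist of the subfamilies of $\mathcal C$ that contain, with each member, all larger members. Then $\mathcal S$ is totally ordered by inclusion. Define nondecreasing maps into $\mathcal S$ by
$$\varphi_l(s)=\{O:s\in I_l(O)\},\qquad\psi_l(s)=\{O:s\in I_l(O^*)\}.$$
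Their minima are $u(x)=\{O:x\in O\}$ and $v(y)=\{O:W_y\subsetneq O\}$. If $x\in W_y$, then $u(x)$ contains $v(y)$ and the additional member $W_y$. If $x\notin W_y$, every $O$ containing $x$ strictly contains $W_y$, so $u(x)\subset v(y)$. This proves (2).

*(d) implies (a).* Under (2),
$$W_y=\{x:\varphi_l(x_l)>v(y)\text{ for all }l\},\qquad U_y=\{x:\psi_l(x_l)\ge u(y)\text{ for all }l\}.$$
Both are orthants. Now (1) gives (b), and hence (a). ∎

**Proof of Corollary 1.** The hypothesis implies coherence. The proof that (a) implies (b) uses only that the order is preserved by mixing, so it also applies to the marginal order. The two mixtures in (S1) have equal marginals, so they give equal mass to each $W_y$ and each $U_y$. Consequently, whenever one of these sets contains $x\vee x'$, it contains $x$ or $x'$.

A nonempty orthant with this property restricts at most one coordinate. To see this, take $x$ and $x'$ equal to $\tau$ except for a zero in two different restricted coordinates.

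The nonempty sets $W_y$ are proper and nested, so they all restrict the same coordinate $k$. The sets $U_x=\{v\ge u(x)\}$ are nonempty and nested, so the proper ones all restrict the same coordinate $j$. Thus whether $x\succ y$ depends only on $(x_k,y_j)$. If $j\ne k$ and some $x\succ y$, a profile $z$ with $z_k=x_k$ and $z_j=y_j$ would beat itself. Hence $j=k$, or the rule ties every pair. ∎

**Proof of Corollary 2.** Change one argument at a time in
$$\pi_t=\int P(W_y)\,dQ(y)=\int\{1-Q(U_x)\}\,dP(x).$$
The sets are orthants, so the two changes are bounded by the two norms. The same argument applies to $\pi_c$. Since $NB(Q,Q)=0$,
$$NB(P,Q)=\int\{(P-Q)(W_y)+(P-Q)(U_y)\}\,dQ(y)\le2\sup_s\{S_P(s)-S_Q(s)\}.\qquad∎$$

## S2 Characterization for distributions with bounded densities

We prove Theorem 1(ii). Sufficiency follows as above, because $\lambda\otimes\lambda$-null sets do not affect (1).

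For necessity, partition $[0,\tau]$ into $2^m$ equal half-open intervals and the point $\{\tau\}$. Call products of these sets *cells*. Let $B_{m,x}$ be $\lambda$ conditioned on the cell containing $x$. By martingale convergence, $\int f\,dB_{m,x}\to f(x)$ almost everywhere for each bounded Borel $f$.

*Step 1: each win probability is monotone.* Fix $P\preceq P'$ with bounded densities. Then (S2) holds for all $B,Q$ with bounded densities. Take $Q=B_{m,y}$ and let $m\to\infty$. For almost every $y$, simultaneously for the countably many cell distributions $B$,
$$\alpha(y)\{1-B(U_y)\}+\beta(y)B(W_y)\le0.$$
Note that $W_y\subset U_y$. If $\lambda(U_y)<1$, there are cells with $B(U_y)\to0$, and so $\alpha(y)\le0$. If $\lambda(W_y)>0$, there are cells with $B(W_y)\to1$, and so $\beta(y)\le0$.

Suppose that $N=\{y:\alpha(y)>0,\ \lambda(U_y)=1\}$ has positive measure. Take $B=\lambda(\cdot\mid N)$ and $Q=(1-\eta)B+\eta\lambda$. A profile in $N$ beats only a null set, so $\pi_t(B,Q)=0$. Also $\alpha(y)>0$ forces $\lambda(W_y)>0$, so $\pi_c(B,Q)>0$. Then (S2) gives $\int\alpha\,dQ\le0$, which is false for small $\eta$.

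The set $\{y:\beta(y)>0,\ \lambda(W_y)=0\}$ is null by the same argument. There $\pi_c(B,Q)=0$, while $\pi_t(B,Q)>0$ because $\beta(y)>0$ forces $\lambda(U_y)<1$. Hence $\alpha,\beta\le0$ almost everywhere, and (b) holds within the class.

*Step 2: orthant versions of the rule.* The survival function of $B_{m,x}$ at a fixed point is a product of nonnegative nondecreasing functions of $x_1,\dots,x_L$. Such a product $f$ is nondecreasing and supermodular, that is,
$$f(x)+f(x')\le f(x\wedge x')+f(x\vee x').$$
So (S1) holds with $B_{m,x}$ in place of $\delta_x$. Put
$$k_m(x,y)=\pi_t(B_{m,x},B_{m,y})=\pi_c(B_{m,y},B_{m,x}).$$
By Step 1, $k_m(\cdot,y)$ and $1-k_m(x,\cdot)$ are nondecreasing and supermodular. A supermodular function bounded by one satisfies $f(x\wedge x')\ge f(x)+f(x')-1$. By Lemma S1,
$$A_y=\{x:k_m(x,y)\to1\},\qquad D_x=\{y:k_m(x,y)\to0\}$$
are orthants. Martingale convergence on the product space gives
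$$I(x\in A_y)=I(x\succ y)=I(y\notin D_x)\quad\text{almost everywhere}.\tag{S4}$$

*Step 3: nestedness.* It is impossible to have simultaneously
$$x\in A_y,\qquad x'\in A_{y'},\qquad y'\in D_x,\qquad y\in D_{x'}.\tag{S5}$$
Indeed, monotonicity would give $x,x'\in A_{y\wedge y'}$ and $y,y'\in D_{x\wedge x'}$. Then $k_m(x\wedge x',y\wedge y')$ would tend to both $1$ and $0$.

By Fubini's theorem, there is a Borel set $\Gamma$ of full measure such that, when either argument is fixed in $\Gamma$, (S4) holds almost everywhere in the other. For $y,y'\in\Gamma$, one of $A_y\setminus A_{y'}$ and $A_{y'}\setminus A_y$ is null, since otherwise (S5) would occur. The same holds for $D_x,D_{x'}$ with $x,x'\in\Gamma$.

Replace each of these orthants by its closure. This adds a null set to each, and the corners depend measurably on the index, so (S4) is preserved. For closed orthants, $\{z\ge a\}\setminus\{z\ge b\}$ is null only if $a\ge b$. Therefore $\{A_y:y\in\Gamma\}$ and $\{D_x:x\in\Gamma\}$ are now nested families, and distinct members of a family have distinct measures.

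*Step 4: the clocks.* Define
$$u(x)=\lambda\{y\in\Gamma:x\in A_y\},\qquad e(y)=\lambda\{x\in\Gamma:y\in D_x\}.$$
The sets measured by $u$ are nested as $x$ varies, and the set for $x\wedge x'$ is the intersection of those for $x$ and $x'$. Thus $u(x\wedge x')=\min\{u(x),u(x')\}$. The same identity holds for $e$. It therefore holds for $v(y)=H(e(y)-)$, where $H$ is the distribution function of $e$ under $\lambda$.

It follows that $u(x)=\min_l\varphi_l(x_l)$, where $\varphi_l(s)=u(\tau,\dots,s,\dots,\tau)$ is nondecreasing and $s$ is in position $l$. Likewise $v(y)=\min_l\psi_l(y_l)$.

By (S4), $e(y)=1-\lambda(A_y)$ for almost every $y\in\Gamma$. For such $y$,
$$v(y)=\lambda\{y'\in\Gamma:A_{y'}\supsetneq A_y\}.$$
If $x\notin A_y$, nestedness gives $u(x)\le v(y)$. If $x\in A_y$, it gives $u(x)\ge H(e(y))\ge v(y)$. In the latter case, equality $u(x)=v(y)$ requires $H(e(y)-)=H(e(y))=u(x)$. For fixed $x$ this has probability zero, because $\{t:H(t-)=H(t)=c\}$ has no $H$-mass for any $c$. With (S4), this proves (2) almost everywhere. ∎

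## S3 Failure of the sequential rule at a given control distribution

We prove Theorem 2. Write $h(x,y)=I(x\succ y)-I(y\succ x)$. For the sequential rule, $h$ is the first nonzero entry among
$$d_l=I(x_l>y_l+\zeta_l)-I(y_l>x_l+\zeta_l),\qquad l=1,\dots,L,$$
and is zero if there is none. Hence $h$ is nondecreasing in $x$. Let $\tilde h$ be the corresponding function for $\tilde x=(x_2,\dots,x_L)$ and $\tilde y=(y_2,\dots,y_L)$. Then
$$h(x,y)=d_1+I(|x_1-y_1|\le\zeta_1)\,\tilde h(\tilde x,\tilde y).$$

Choose $\max(\zeta_1,\zeta_2,\tau-\zeta_1)<s<s'<\tau$. Next choose vectors $z\le z'$, indexed by $2,\dots,L$, such that
$$(s,z),(s,z')\in\Omega,\qquad z_2<s-\zeta_1,\qquad z'_2>z_2+\zeta_2.$$
This is possible by taking $z$ small and $z'_2$ close to $s$. Put $g(x)=\int h(x,y)\,dQ(y)$. Since $s+\zeta_1>\tau$,
$$g(s,z')+g(s',z)-g(s,z)-g(s',z')=\int I(s-\zeta_1\le y_1<s'-\zeta_1)\{\tilde h(z',\tilde y)-\tilde h(z,\tilde y)\}\,dQ(y).$$
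The expression in braces is nonnegative. It is at least one when $\tilde y\ge z$ and $y_2<z'_2-\zeta_2$. These conditions, together with the restriction on $y_1$, hold on a nonempty open subset of $\Omega$. So the integral is positive.

All the conditions persist when the four points are translated by a common small vector $\xi$. Average the signed measure
$$\delta_{(s,z')+\xi}+\delta_{(s',z)+\xi}-\delta_{(s,z)+\xi}-\delta_{(s',z')+\xi}$$
over $\xi$ uniform on a small cube, and call the result $\mu$. It has a bounded density, compact support in $\Omega$ and zero marginals.

For small $\epsilon>0$, $P=Q+\epsilon\mu$ is a distribution with the marginals of $Q$, and $P\preceq Q$ by (S1). Since $\int g\,dQ=0$, we obtain $NB(P,Q)=\epsilon\int g\,d\mu>0$. ∎

## S4 Uniqueness of the handicap rule

We prove Theorem 3. Let $W^*_y$ be the set of profiles that beat $y$ under (4). Call the first $l$ with $y_l<\tau-\zeta_l$ the *level* of $y$. If $y$ has no level, then $W^*_y$ is empty. If its level is $l$, then
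$$W^*_y=\{x:x_k=\tau\text{ for }k<l,\ x_l>y_l+\zeta_l\}.$$
In both cases $W^*_y=\{x:R(x)>R((y+\zeta)\wedge\tau)\}$. So (4) has the form (2) with $u\le v$, and is a coherent rule. It clearly satisfies Priority and Margin.

Now let $\succ$ be any sign-coherent rule satisfying both conditions, and define $h=I(x\succ y)-I(y\succ x)$ as before. For $p\preceq q$, take $P=(1-\epsilon)\delta_y+\epsilon p$ and $Q=(1-\epsilon)\delta_y+\epsilon q$. Then
$$0\ge NB(P,Q)=\epsilon\int h(x,y)\,d(p-q)(x)+O(\epsilon^2).$$
By (S1), $h(\cdot,y)$ is nondecreasing and supermodular. Since $h\le1$, the set $W_y$ is closed under $\wedge$. By antisymmetry, $h(x,\cdot)$ is nonincreasing, so $W_y$ shrinks as $y$ increases.

If $y$ has no level, Margin gives $W_y=\emptyset$. Suppose that $y$ has level $l$. Raise its first $l-1$ coordinates to $\tau$ to obtain $\bar y$. Priority gives $W^*_y\subset W_{\bar y}\subset W_y$. It remains to exclude $x\in W_y\setminus W^*_y$.

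*Case 1: $x_l\le y_l+\zeta_l$.* Let $z$ have its first $l$ coordinates equal to $\tau$ and the others zero. Then $z\in W^*_y\subset W_y$, so $x\wedge z\in W_y$. But $x\wedge z\le y+\zeta$, which contradicts Margin.

*Case 2: $x_k<\tau$ for some $k<l$.* Put
$$y'=(y_1,\dots,y_{k-1},\max(0,x_k-\zeta_k),0,\dots,0).$$
Then $y'_k<\tau-\zeta_k\le y_k$. Hence $y'$ has level $k$ and $y'\le y$, so $x\in W_{y'}$. Since $x_k\le y'_k+\zeta_k$, Case 1 applied to $y'$ gives a contradiction.

Every profile constructed here lies in the nested domain if $x$ and $y$ do, so the proof covers both domains. ∎

## S5 Sharp bounds for the sequential rule

**Upper bound in Theorem 4(a).** Let $X,X'\sim P$ and $Y\sim Q$ be independent. A win for $X$ requires $Y_l<X_l-\zeta_l$ for some $l$. Given $X$, this places $Y$ in the complement of an orthant. Since $P\preceq Q$,
$$\pi_t\le\Pr(X'_l<X_l-\zeta_l\text{ for some }l).\tag{S6}$$
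On the event in (S6), the sequential comparison of $X$ with $X'$ is decided at some endpoint $k$. Either $X$ wins, with $k\le L$, or $X'$ wins, with $k\le L-1$. By exchangeability, it suffices to show that $X$ beats $X'$ at any given endpoint $k$ with probability at most $\pi_c$.

Such a win implies that $X$ belongs to the orthant
$$O_k(X')=\{x:x_j\ge X'_j-\zeta_j\text{ for }j<k,\ x_k>X'_k+\zeta_k\}.$$
Every profile in this orthant beats $X'$, at endpoint $k$ or earlier. Using $P\preceq Q$ again,
$$\Pr\{X\in O_k(X')\}\le\Pr\{Y\in O_k(X')\}\le\Pr(Y\succ X')=\pi_c.$$
Summing over the $2L-1$ cases proves the bound.

**Upper bound in Theorem 4(b).** Let $\pi_{tl}$ and $\pi_{cl}$ be the probabilities of a win and a loss at endpoint $l$. Put $\Delta_l=\sum_{k\le l}(\pi_{tk}+\pi_{ck})$ and $\Delta_0=0$. The ordering of the marginals gives
$$\pi_{tl}\le\Pr(X_l>Y_l+\zeta_l)\le\Pr(Y_l>X_l+\zeta_l)\le\pi_{cl}+\Delta_{l-1}.$$
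Thus $\Delta_l\le2\Delta_{l-1}+2\pi_{cl}$. By induction,
$$\pi_t+\pi_c=\Delta_L\le\sum_l2^{L-l+1}\pi_{cl}\le2^L\pi_c.$$

**Sharpness.** Choose $\eta>0$ with $\eta<\zeta_l$ and $2\zeta_l+3\eta<\tau$ for all $l$. On endpoint $l$, let the symbols $-,0,+$ stand for the times $0$, $\zeta_l+\eta$ and $2\zeta_l+2\eta$. Add independent $\mathrm{Unif}(0,\eta)$ noise to every coordinate in both groups. Equal symbols then tie, and unequal symbols differ by more than the margin. The noise produces bounded densities and preserves both $\preceq$ and equality of marginals.

In each construction, all unassigned mass is placed on the pattern $(0,\dots,0)$. Exponents denote repetition of a symbol.

*For (a).* Give mass $\epsilon$ to each of the following patterns.

- Treatment: $(0^{l-1},+,-^{L-l})$ for $l=1,\dots,L$.
- Control: $(+^L)$, and $(0^{l-1},-^{L-l+1})$ for $l=2,\dots,L$.

In both groups, endpoint $l$ is $+$ with probability $\epsilon$ and $-$ with probability $(l-1)\epsilon$. The control patterns are totally ordered. Before the noise is added, $S_Q$ is therefore the minimum of the marginal survival functions, and so $P\preceq Q$.

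The control pattern $(+^L)$ beats every treated patient. Two all-zero patterns tie. The treated patient wins every other pair. Hence
$$\pi_c=\epsilon,\qquad\pi_t=1-\epsilon-(1-L\epsilon)^2,\qquad WR=2L-1-L^2\epsilon.$$

*For (b).* Let $w_1=\epsilon$ and $w_l=2^{l-2}\epsilon$ for $l\ge2$. Then $w_l=\sum_{k<l}w_k$ for $l\ge2$, and the total is $K\epsilon$ with $K=2^{L-1}$. Assign masses as follows.

- Treatment: $w_1$ to $(-^L)$, and $w_l$ to $(0^{l-1},+,-^{L-l})$ for $l\ge2$.
- Control: $w_l$ to $(0^{l-1},-,+^{L-l})$ for $l\ge1$.

In both groups, endpoint 1 is $-$ with probability $\epsilon$ and is never $+$. Endpoint $l\ge2$ takes each of $+$ and $-$ with probability $w_l$.

The treated pattern $(-^L)$ loses to every control. Two all-zero patterns tie. The treated patient wins every other pair. Hence
$$\pi_c=\epsilon,\qquad\pi_t=1-\epsilon-(1-K\epsilon)^2,\qquad WR=2^L-1-K^2\epsilon.$$

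Letting $\epsilon\to0$ proves both claims. The choice $\epsilon=1/K$ in (b) gives $WR=2^{L-1}-1$ with no tied pairs, so the exponential growth does not rely on most pairs being tied. ∎

## S6 Sharp bound with zero equivalence margins

We prove Theorem 4(c). Let $F_l$ be the control distribution function of endpoint $l$, and let $a_l=F_l(\tau-)$. For $r=(l-1)\tau+s$ with $0\le s<\tau$, the event $\{R(x)\le r\}$ is the union of $\{x_k<\tau\}$, $k<l$, and $\{x_l\le s\}$. Since the treatment improves no endpoint,
$$\Pr\{R(X)\le r\}\ge H_t(r):=\max\{a_1,\dots,a_{l-1},F_l(s)\},$$
$$\Pr\{R(Y)\le r\}\le H_c(r):=\min\{1,a_1+\dots+a_{l-1}+F_l(s)\}.$$
Both functions are continuous on $[0,L\tau)$. Complete them to distributions by placing the remaining mass at $L\tau$. Replacing the two score distributions by $H_t,H_c$ can only increase $\pi_t$ and decrease $\pi_c$, so it suffices to treat this pair.

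We may assume that $\sigma=\sum_la_l\le1$. Otherwise $H_c$ first reaches one at some $r^*<L\tau$. Moving all $H_t$-mass above $r^*$ to $L\tau$ changes neither win probability. This amounts to freezing the current $F_l$ at that point and setting the later ones to zero on $[0,\tau)$, after which $\sigma=1$.

Put $\sigma_l=\sum_{k\le l}a_k$, $m_l=\max_{k\le l}a_k$, $\sigma_0=m_0=0$ and $m=m_L$. Ties occur only at $L\tau$, so
$$\pi_t+\pi_c=1-(1-m)(1-\sigma)=\sigma+m(1-\sigma).$$
Substituting $z=F_l(s)$ in the $l$th block gives
$$\pi_c=\int(1-H_c)\,dH_t=\sum_l\int_{m_{l-1}}^{m_l}(1-\sigma_{l-1}-z)\,dz=m(1-\sigma)+\sum_ka_km_k-\frac{m^2}2.$$

Choose $j$ with $a_j=m$. The $L+1$ numbers $a_k$ $(k\ne j)$, $m/2$ and $m/2$ sum to $\sigma$. Since $m_k\ge a_k$, the Cauchy–Schwarz inequality gives
$$\sum_ka_km_k-\frac{m^2}2\ge\sum_{k\ne j}a_k^2+2\Big(\frac m2\Big)^2\ge\frac{\sigma^2}{L+1}.$$
Using $Lm\ge\sigma$, we conclude that
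$$(L+1)\pi_c\ge(L+1)m(1-\sigma)+\sigma^2\ge m(1-\sigma)+\sigma=\pi_t+\pi_c.$$
This is the claimed bound $\pi_t\le L\pi_c$.

For the last assertion, assume without loss of generality that $t_0\le\tau$. Let a treated patient have all $L$ events with probability $\epsilon$, and none otherwise. Let a control have only event $l$ with probability $\epsilon$ for each $l$, and none otherwise. Draw all event times independently and uniformly from $(0,t_0)$.

The marginals agree in the two groups. An event-free treated patient never loses, and beats every control who has an event. Therefore $\pi_c\le\epsilon$ and $\pi_t\ge L\epsilon(1-\epsilon)$. Letting $\epsilon\to0$ rules out every constant below $L$. ∎
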